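# When Can Inclusive and Exclusive Clusters Compensate for Each Other? Margin Thresholds for Out-of-Distribution Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Han recently proposed learning an ambiguity set from two families of sampled distributions: *inclusive* clusters, which the set should cover, and *exclusive* clusters, which it should reject. The accompanying guarantee is limited by the family with fewer observations per cluster. We ask whether any method can make up for that family by observing the other more closely.

Suppose each family has $N$ clusters, with $m$ observations per cluster in one family and $n\ge m$ in the other. Suppose also that a bounded kernel ball separates the two populations with margin $t$, up to a fraction $\tau$ of each. The dictionary of bounded kernels on Euclidean space is fixed and contains a translation-invariant kernel vanishing at infinity. For $N\ge m^2$ and sufficiently small $\tau$, we prove that the smallest learnable margin has order

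$$\frac{1}{\min\{m,\log N,\log(1/\tau)\}\,\sqrt{m\min\{m,\log N\}}}$$

whenever $n\le m^2$, or $N\le e^m$, or $\tau\ge e^{-m}$. This threshold does not involve $n$. In the last two cases it persists even if one family is observed exactly. Compensation does occur at an exponential scale: for fixed $m$, the threshold has order $\min\{n,\log N,\log(1/\tau)\}^{-1/2}$. Elsewhere our bounds differ by a factor $O(m^2)$. The upper bounds are statistical, and no efficient algorithm is claimed.

## 1 Introduction

A distributionally robust decision solves

$$\min_{\mathbf x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal U}\ \mathbb E_{\boldsymbol\xi\sim\mathbb P}\{f(\mathbf x,\boldsymbol\xi)\},\tag{1.1}$$

and its value bounds the true expected cost whenever the ambiguity set $\mathcal U$ contains the target distribution. For a target that has never been sampled, Li, Xu, Huang and Shang [8] model it and its relatives as draws from a meta-distribution, and learn $\mathcal U$ as a ball of kernel mean embeddings.

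Han [4] adds a second family of distributions that the ball should keep out. The resulting model, RooDSO-HIEDC, combines the convex small-sphere–large-margin program of [9] with multiple kernel learning. Its rejection guarantee [4, Corollary 7] needs the margin to exceed an error term caused by sampling within clusters. For fixed $N$, the bound on that term decays like $m^{-1/2}$, where $m$ is the *smaller* within-cluster sample size. Its constant depends on $N$ and on the least Gram eigenvalue.

The closest lower bounds concern a single population. The distribution of the biases of $N$ coins, each tossed $m$ times, can be estimated in Wasserstein distance at the optimal rate $(m\min\{m,\log N\})^{-1/2}$ over a wide range of $m$ and $N$ [14, 15]; see [7] for larger alphabets. Recent conformal methods cover an unobserved response law [16, 17], but do not address the rejection of a second population. To our knowledge, none of these results settles the following problem.

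**Problem 1.** *Given unequally sampled inclusive and exclusive clusters, find the smallest margin at which some procedure can both cover a new inclusive distribution and reject a new exclusive one. Determine when observations in one family can replace observations in the other.*

### Motivation

**The two kinds of evidence have different costs.** One argument in [4] for using exclusive clusters is that they can be easier to collect. Unequal sampling is therefore to be expected.

**Low-dimensional examples suggest full compensation.** Suppose all clusters are coins, the separation is exact, and the inclusive biases are observed without noise. The interval spanned by those biases rejects every exclusive coin, and misses a new inclusive coin with probability at most $2/(N+1)$. This holds at any margin and uses no exclusive data. Lower bounds for coins therefore cannot answer Problem 1.

### Contributions

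- **A lower bound for every procedure.** Below an explicit margin, the coverage and rejection errors sum to nearly one, as they do when the data are ignored (Theorem 3). The output may be any measurable set, and either family may be the better-observed one.
- **No compensation in a large regime.** A single learned ball matches the lower bound when $N\ge m^2$, $\tau$ is small, and one of $n\le m^2$, $N\le e^m$, $\tau\ge e^{-m}$ holds (Theorem 4). Under exact separation, the root-$m$ margin improves to $m^{-1/2}(\log N)^{-3/2}$ for $N\le e^m$, and reaches $m^{-2}$.
- **The price of compensation.** For fixed $m$ and exact separation, margin $t$ is learnable with $\exp(O(t^{-2}))$ clusters and $n=O(t^{-2})$. Both orders are necessary (Theorem 5 and Corollary 6).

**Structure.** Section 2 gives the model and the hard instances. Section 3 describes two learning strategies, Section 4 states the bounds, and Section 5 concludes. Appendix A contains the proofs.

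**Notation.** Logarithms are natural, $\log(1/0)=\infty$, and $[d]=\{1,\dots,d\}$. We write $\mathcal P(\Xi)$ for the probability measures on $\Xi$, $\delta_x$ for a point mass, and $\mathrm i$ for the imaginary unit. The Chebyshev polynomial of degree $j$ is $T_j$.

## 2 The model and its hard instances

### 2.1 Separable meta-distributions

**Assumption 1** (Kernels)**.** *$\Xi$ is a Euclidean space, and $k_1,\dots,k_M$ are continuous positive definite kernels with $k_j(\boldsymbol\xi,\boldsymbol\xi)\le1$. The kernel $k_1$ is translation invariant, equals one on the diagonal, and tends to zero as $\|\boldsymbol\xi-\boldsymbol\xi'\|\to\infty$.*

Gaussian, Laplace and Matérn kernels qualify as $k_1$. Only the lower bound uses the condition on $k_1$.

Let $\phi_j$ be the feature map of $k_j$. For weights $\boldsymbol\beta$ in the simplex, put $\mu_{\boldsymbol\beta,\mathbb Q}=(\sqrt{\beta_j}\,\mathbb E_{\mathbb Q}\phi_j)_{j\le M}$. Fix $B\ge2$. As in [4], let $\mathcal G$ be the class of scores

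$$h(\mathbb Q)=\|\mu_{\boldsymbol\beta,\mathbb Q}-\mu_c\|^2-R^2,\qquad \|\mu_c\|\le B,\quad 0\le R\le B.\tag{2.1}$$

A pair of meta-distributions $(\Psi^+,\Psi^-)$ is *$(t,\tau)$-separable* if some $h\in\mathcal G$ satisfies

$$\Psi^+\{h>0\}\le\tau,\qquad \Psi^-\{h<t\}\le\tau.\tag{2.2}$$

Throughout, $t>0$ and $0\le\tau\le1/e$.

**Assumption 2** (Two-layer sampling)**.** *We draw $N\ge3$ clusters independently from each of $\Psi^+$ and $\Psi^-$. From each cluster we observe $n^+$ or $n^-$ independent points, respectively. Put $m=\min\{n^+,n^-\}$ and $n=\max\{n^+,n^-\}$, where $1\le m<\infty$. The value $n=\infty$ means that the clusters of that family are revealed exactly.*

We call the family with $m$ observations *shallow* and the other *deep*, breaking a tie arbitrarily. The minimax risk is

$$\mathcal R(t)=\inf_{\widehat{\mathcal U}}\ \sup_{(\Psi^+,\Psi^-)}\ \mathbb E\big\{\Psi^+(\widehat{\mathcal U}^{\,c})+\Psi^-(\widehat{\mathcal U})\big\}.\tag{2.3}$$

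The supremum is over $(t,\tau)$-separable pairs, and is zero if there are none. The infimum is over all possibly randomized procedures returning a measurable set, which may depend on $t$ and $\tau$. Returning $\mathcal P(\Xi)$ has risk one.

Our bounds involve four quantities:

$$\begin{aligned}L&=\min\{m,\log N\},&K&=\sqrt{mL},\\ \ell&=\min\{L,\log(1/\tau)\},\qquad&D&=\min\big\{\max\{m,n/m\},\ \log N,\ \log(1/\tau)\big\}.\end{aligned}\tag{2.4}$$

They satisfy $1\le\ell\le L\le K\le m$ and $\ell=\min\{D,m\}$. If $D\ge m$, then $\ell=L=K=m$. If $D<m$, then $e^\ell=\min\{N,1/\tau\}$.

### 2.2 Hiding a vertex of a cube

In the hard instances, most deep clusters lie at the vertices of a small cube of distributions. Most shallow clusters lie at one unknown vertex. A small additional population of shallow clusters erases the information about which vertex this is.

Fix $\varepsilon\in(0,1)$ and set

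$$\varepsilon_0=\frac{\varepsilon}{10},\quad d=10\Big\lceil D+\log\frac1{\varepsilon_0}\Big\rceil,\quad \rho=\frac1{480}\max\Big\{\frac1{K\sqrt d},\frac1{K^2}\Big\},\quad \Gamma=\frac{\varepsilon_0\rho}{2e^4\sqrt d}.\tag{2.5}$$

On the alphabet $\Omega=\{0,\dots,d\}\times\{+,-\}$, identify measures with vectors. Let $P_0(0,\pm)=1/4$ and $P_0(i,\pm)=1/(4d)$ for $i\in[d]$. Put $\mathbf e_i=\delta_{(i,+)}-\delta_{(i,-)}$. For $y\in\mathbb C^d$ and $a,\sigma\in\{\pm1\}^d$, define

$$P[y]=P_0+\sum_{i=1}^dy_i\mathbf e_i,\qquad P_\sigma=P\big[\Gamma\sigma/\sqrt d\big],\qquad \mathbf u_a=\frac12\Big(\mathbf e_0+\frac1{\sqrt d}\sum_{i=1}^da_i\mathbf e_i\Big).$$

Each $P_\sigma$ is a probability vector, and

$$\|\mathbf u_a\|_2=1,\quad\langle\mathbf u_a,P_0\rangle=0,\quad\langle\mathbf u_a,P_\sigma\rangle=\Gamma\frac{\langle a,\sigma\rangle}{d},\quad\|P_\sigma-P_0\|_2^2=2\Gamma^2.\tag{2.6}$$

The additional clusters come from a set that lies on the shallow side for every $a$:

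$$\mathcal C=\Big\{P\in\mathcal P(\Omega):\ \min_a\langle\mathbf u_a,P\rangle\ge\Gamma+\|P-P_0\|_2^2\Big\}.$$

Let $\mathcal C'$ be its image under exchanging $+$ and $-$ in $\Omega$.

A statistic $g:\Omega^q\to\mathbb R$ of $q$ observations has mean $G(P)=\sum_\omega g(\omega)\prod_{l\le q}P(\omega_l)$, which is a polynomial on $\mathbb C^\Omega$. Define

$$\|g\|_*=\max\Big\{\sup_{\mathcal C}|G|,\ \ \tau\sup_{\mathcal P(\Omega)}|G|,\ \ \|g\|_\infty/N\Big\}.\tag{2.7}$$

**Lemma 1** (Continuation to a complex $\ell_1$ ball)**.** *Let $y\in\mathbb C^d$ with $\|y\|_1\le\rho$.*

1. *If $q=m$, then $|G(P[y])|\le e^3\|g\|_*$.*
2. *If $D\ge m$, then $|G(P[y])|\le e^{q/m}\sup_{\mathcal C}|G|$ for every $q$.*

**Lemma 2** (Erasing the vertex)**.** *For each $a\in\{\pm1\}^d$, let $\nu_a$ be a probability measure on $\{\pm1\}^d$. Suppose that either*

- *$q=m$; or*
- *$D\ge m$, $q\le mD$, and any $d/10$ coordinates are jointly uniform under every $\nu_a$.*

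*Then there are meta-distributions $\Psi_a$ on $\mathcal P(\Omega)$ with the following properties.*

1. *$\Psi_a\ge(1+2\varepsilon_0)^{-1}\sum_\sigma\nu_a(\sigma)\delta_{P_\sigma}$.*
2. *$\Psi_a$ has mass at most $\tau$ outside $\mathcal C\cup\{P_\sigma:\nu_a(\sigma)>0\}$.*
3. *The laws of $q$ observations from one cluster under $\Psi_a$ and $\Psi_{a'}$ are within total variation distance $2\varepsilon_0/N$, for all $a,a'$.*

*The same holds with $\mathcal C'$ in place of $\mathcal C$.*

Combining duality with complex analysis to obtain indistinguishable populations follows work such as [12]. The summation in Lemma 2 is the argument behind the dimension-free Bohr radius of the $\ell_1$ ball [1]. The step specific to our problem is Lemma 1, which reaches every point of that ball along a parabola whose real arc lies in $\mathcal C$.

### 2.3 Interpretation of the parameters

**Remark 1** (The role of $D$)**.** The deep family could expose the hidden vertex by avoiding its neighborhood. That neighborhood is exponentially small in $d$. Once $d$ is a large multiple of $D$, the absence is either excused by $\tau$, invisible in $N$ clusters, or undetectable from $n$ observations per cluster.

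**Remark 2** (The margin of [4])**.** Condition (2.2) is a population version of the margin and fraction certificates in [4]. Suppose $\tau=0$, and solve the HIEDC program on the exact clusters with admissible hyperparameters and $\eta>0$. Its objective is at most $N(\nu B^2-\eta t)+\lambda$ at a separating ball, and at least $-N\eta t^\star$ at the optimum. Hence its margin satisfies $t^\star\ge t-(\nu B^2+\lambda/N)/\eta$.

## 3 Learning strategies

Both strategies use unbiased estimates of scores. Define the pair feature

$$X(\boldsymbol\xi,\boldsymbol\xi')=\frac{\big(1,\phi_1(\boldsymbol\xi),\dots,\phi_M(\boldsymbol\xi)\,;\ k_1(\boldsymbol\xi,\boldsymbol\xi'),\dots,k_M(\boldsymbol\xi,\boldsymbol\xi')\big)}{\sqrt{2M+1}},\qquad \bar X(\mathbb Q)=\mathbb E_{\mathbb Q\otimes\mathbb Q}X.$$

Then $\|X\|\le1$. Superscripts $(1)$ and $(2)$ denote the blocks before and after the semicolon.

No pair is separable if $t>(B+1)^2$, so assume $t\le(B+1)^2$. Expanding (2.1) shows that both $h$ and $t-h$ have the form $\langle w,\bar X(\cdot)\rangle$ with $\|w\|\le b$. Here $b\ge(B+1)^2$ depends only on $M$ and $B$.

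### 3.1 Learning one ball with a polynomial loss

Let $c_0\le1/4$ be an absolute constant, fixed in Appendix A.5. Put $j_1=\lfloor c_0\ell\rfloor$. Let $j_2$ and $r$ be the largest odd integers not exceeding $L/\ell$ and $m/L$, respectively, and put $q=2j_1j_2$. Define

$$v(y)=\frac1{2j_2}\int_0^y\Big(\frac{T_{j_2}(x)}x\Big)^2dx,\qquad p(y)=1+T_{j_1}(1+v(y))=\sum_{i=0}^qp_iy^i.$$

One-sided polynomials of this kind are familiar from reliable learning [5]. Let $\operatorname{Maj}$ be the multilinear extension of the majority function on $\{\pm1\}^r$. For $x_1,\dots,x_q\in[-\frac12,\frac12]^r$, set

$$\Phi(x_1,\dots,x_q)=\sum_{i=0}^qp_i\prod_{l=1}^i\operatorname{Maj}(x_l).\tag{3.1}$$

Every cluster supplies $rq$ disjoint pairs, since $2rq\le m$. Its loss is $\Phi$ evaluated at the corresponding values $\langle w,X\rangle/(2b)$. Here $w$ represents $h$ for inclusive clusters and $t-h$ for exclusive clusters.

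Choose $\hat h\in\mathcal G$ minimizing the sum of the two average losses to within one. Return the ball $\{\hat h\le t/2\}$.

### 3.2 Learning from one observation per shallow cluster

Let $\mathcal W$ consist of the vectors representing $h\in\mathcal G$ if the deep family is inclusive, and $t-h$ otherwise. Put

$$\alpha=\varepsilon t/32,\qquad J=\lceil\exp(C_1/\alpha^2)\rceil,\qquad\vartheta=\alpha/J,$$

where $C_1=C_1(M,B)$ is fixed in Appendix A.6.

In each deep cluster, let $X'$ be the feature of one pair, and let $\hat X$ be the average over $\lfloor n/2\rfloor-1$ further disjoint pairs. If $n=\infty$, set both equal to $\bar X$. For $\mathbf w=(w_1,\dots,w_J)\in\mathcal W^J$, define

$$S_{\mathbf w}(x)=\frac{\exp(\langle w_1,x\rangle/\vartheta)}{1+\sum_{j=1}^J\exp(\langle w_j,x\rangle/\vartheta)}.$$

1. **Screen with the deep family.** Retain $w\in\mathcal W$ if the empirical mean of $S_{\mathbf w}(\hat X)\langle w,X'\rangle$ is at most $2\vartheta$ for every $\mathbf w\in\mathcal W^J$.
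2. **Thin with the shallow family.** Take one observation $\boldsymbol\xi_i$ from each shallow cluster. Choose a maximal $\alpha$-separated set $\{w_j\}$ of retained vectors in the seminorm
$$\hat\varrho(w)=\|w^{(2)}\|+\frac1N\sum_{i=1}^N|\langle w^{(1)},X^{(1)}(\boldsymbol\xi_i)\rangle|.$$
3. **Intersect.** Form $\mathcal V=\{\mathbb Q:\langle w_j,\bar X(\mathbb Q)\rangle\le t/2\text{ for all }j\}$. Return $\mathcal V$ if the deep family is inclusive, and its complement otherwise.

Step 2 adapts learning by finite covers [3]. Step 1 makes it safe to intersect exponentially many sets while paying for the within-cluster noise only once.

## 4 Analysis of the minimax risk

Assumptions 1 and 2 hold throughout this section, and $\varepsilon\in(0,1)$ is fixed.

### 4.1 A lower bound for all procedures

**Theorem 3** (Limit of compensation)**.** *There is $c>0$, depending only on $\varepsilon$, such that $\mathcal R(t)\ge1-\varepsilon$ whenever*

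$$t\le c\,\max\Big\{\frac1{KD},\ \frac1{K^2\sqrt D}\Big\}.\tag{4.1}$$

*This holds whichever family is deep, and includes $n=\infty$.*

The proof gives two strengthenings.

- If $D=\log(1/\tau)$, all hard instances have the same deep meta-distribution. It may therefore be disclosed in full.
- If $D\ge m$, the shallow observation laws can be made identical. The bound then holds with arbitrarily many shallow clusters.

### 4.2 Matching guarantees

**Theorem 4** (One ball)**.** *There are $\tau_0=\tau_0(\varepsilon)>0$ and $C=C(\varepsilon,M,B)$ such that the procedure of Section 3.1 has worst-case risk at most $\varepsilon$ whenever $N\ge m^2$, $\tau\le\tau_0$ and $t\ge C/(K\ell)$.*

**Theorem 5** (One observation per shallow cluster)**.** *There is $C=C(\varepsilon,M,B)$ such that the procedure of Section 3.2 has worst-case risk at most $\varepsilon$ whenever*

$$t\ge C\min\{n,\log N,\log(1/\tau)\}^{-1/2}.$$

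Call $t_c$ a *threshold* if $\mathcal R(t)\ge1-\varepsilon$ for $t\le ct_c$ and $\mathcal R(t)\le\varepsilon$ for $t\ge Ct_c$, with positive constants depending only on $\varepsilon,M,B$.

**Corollary 6** (Thresholds)**.**

1. *Let $N\ge m^2$ and $\tau\le\tau_0$. If $n\le m^2$, or $N\le e^m$, or $\tau\ge e^{-m}$, then $1/(K\ell)$ is a threshold.*
2. *For fixed $m$, the quantity $\min\{n,\log N,\log(1/\tau)\}^{-1/2}$ is a threshold, with $c$ replaced by $c/m^2$.*

The table lists the main cases. Constants may also depend on the quantities marked as fixed.

| Separation errors | Clusters per family | Observations per cluster | Threshold |
|---|---|---|---|
| fixed $\tau\in(0,\tau_0]$ | $m^2\le N\le e^m$ | any $n\ge m$ | $(m\log N)^{-1/2}$ |
| fixed $\tau\in(0,\tau_0]$ | $N\ge e^m$ | any $n\ge m$ | $m^{-1}$ |
| $\tau=0$ | $m^2\le N\le e^m$ | any $n\ge m$ | $m^{-1/2}(\log N)^{-3/2}$ |
| $\tau=0$ | $N\ge e^m$ | $m\le n\le m^2$ | $m^{-2}$ |
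| $\tau=0$ | any | fixed $m$ | $\min\{n,\log N\}^{-1/2}$ |

**Remark 3** (Comparison with [4])**.** When $N\ge m^2$ is polynomial in $m$, a root-$m$ margin requirement can be improved by at most a factor of order $(\log N)^{3/2}$. This remains true if one family is observed exactly. As in [4, Proposition 8], coverage by either of our sets yields a cost certificate for (1.1).

Two differences should be kept in mind. First, we impose no condition on Gram eigenvalues, and our hard instances need not satisfy Assumption 2 of [4]. Theorem 3 thus limits guarantees that are uniform in the conditioning. Second, our upper bounds reach a prescribed expected error $\varepsilon$ when $\tau$ is small enough. They do not reproduce the additive error budgets of [4].

## 5 Concluding remarks

In the regime of Corollary 6(1), the dependence of Han's guarantee on the less-sampled family is a feature of the problem itself. Further observations of the other family change the threshold by at most a constant. With a bounded number of observations in one family, learning remains possible, but it takes exponentially many clusters and exponentially rare separation errors.

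Two questions remain open. For growing $m$, we have not determined the threshold when $D\gg m$ or $N<m^2$. There Theorems 3 and 5 locate it within a factor $O(m^2)$. We also do not know whether a convex program can attain Theorem 4.

## References

[1] L. Aizenberg. Multidimensional analogues of Bohr's theorem on power series. *Proceedings of the American Mathematical Society*, 128:1147–1155, 2000.

[2] M. Baran. Siciak's extremal function of convex sets in $\mathbb C^N$. *Annales Polonici Mathematici*, 48:275–280, 1988.

[3] G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86:377–389, 1991.

[4] B. Han. Robust out-of-distribution stochastic optimization with heterogeneous inclusive and exclusive distribution clusters. Preprint.

[5] V. Kanade and J. Thaler. Distribution-independent reliable learning. In *Conference on Learning Theory*, 2014.

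[6] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[7] J. Li, Y. Rabani, L. J. Schulman, and C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. In *ACM Symposium on Theory of Computing*, 2015.

[8] X. Li, H. Xu, X. Huang, and C. Shang. Robust out-of-distribution stochastic optimization. arXiv:2604.20147, 2026.

[9] H. Liu, H. Wang, H. Chu, and Y. Wu. Towards convexity in anomaly detection: A new formulation of SSLM with unique optimal solutions. *Journal of Machine Learning Research*, 27(89):1–36, 2026.

[10] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[11] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 2016.

[12] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *Conference on Learning Theory*, 2017.

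[13] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[14] K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *Advances in Neural Information Processing Systems*, 2017.

[15] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. In *International Conference on Machine Learning*, 2019.

[16] L. Zhang and S. Zhu. Conformal-DRO: Distributionally robust optimization with conformalized ambiguity set. arXiv:2609.11073, 2026.

[17] M. Zheng, W. Zhou, and S. Zhu. Conformal inference for latent variables. arXiv:2608.03607, 2026.

## Appendix A Proofs

### A.1 Standard tools

The first three facts are classical; see [13].

**(T1) Bernstein's lemma.** A polynomial $p$ of degree at most $j$ satisfies
$$|p(\zeta)|\le\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^j\sup_{[-1,1]}|p|\le e^{j|\zeta|}\sup_{[-1,1]}|p|.$$

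**(T2) Three lines.** For a trigonometric polynomial $H$, the function $\theta\mapsto\log\sup_{\operatorname{Im}\varphi=\theta}|H(\varphi)|$ is convex.

**(T3) Two constants.** Let $R>1$ and $A\ge0$. If a polynomial satisfies $|p|\le1$ on $[-R,R]$ and $|p|\le e^A$ on $|\zeta|=R$, then $\log|p(\mathrm i)|\le4A/(\pi R)$. Indeed, the arc of the upper half-disc has harmonic measure $(4/\pi)\arctan(1/R)$ at $\mathrm i$.

**(T4) Uniform deviations.** Let $(Y_1,\dots,Y_s)$ be a random tuple of Hilbert-space vectors of norm at most one. Let $F$ be $\Lambda$-Lipschitz on $[-u,u]^s$ in the Euclidean norm, and let $\hat{\mathbb E}$ average $N$ independent copies. Then
$$\mathbb E\sup_{\|w_l\|\le u}\big|(\hat{\mathbb E}-\mathbb E)F(\langle w_1,Y_1\rangle,\dots,\langle w_s,Y_s\rangle)\big|\le\frac{6\Lambda us}{\sqrt N}.$$
If the $w_l$ are required to be equal, $s$ may be replaced by $\sqrt s$.

To see this, note that the deviation vanishes at $w=0$, so its absolute supremum is at most the sum of the two one-sided suprema. Symmetrization and vector contraction [11] bound each expected one-sided supremum by $(2\sqrt2\Lambda/N)\,\mathbb E\sup\sum_{i,l}\epsilon_{il}\langle w_l,Y_{il}\rangle$, with independent signs $\epsilon_{il}$. The last expectation is at most $us\sqrt N$, or $u\sqrt{sN}$ for equal $w_l$.

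**(T5) Sudakov's inequality** [6]**.** If a centered Gaussian process has expected supremum at most $A$, every $u$-separated set in its canonical metric has at most $\exp(CA^2/u^2)$ elements, with $C$ absolute.

All our Hilbert spaces are separable. The selections in Section 3 can therefore be made measurably from countable dense sets, at an arbitrarily small cost in the inequalities below.

### A.2 Proof of Lemma 1

Put $s=1/(60K\ell)$, $\kappa_i=\min\{|y_i|,d|y_i|^2\}$ and $\kappa=\sum_i\kappa_i$. Since $\ell\le\min\{d,K\}$, (2.5) gives

$$\kappa\le\min\{\rho,d\rho^2\}\le\frac1{480K^2}\le s,\qquad\Gamma\le\frac\rho{\sqrt d}\le\frac s8,\qquad\rho^2\le\frac s8.\tag{A.1}$$

Let $\mathbf f_i=\delta_{(i,+)}+\delta_{(i,-)}$ and $y_i(\zeta)=\operatorname{Re}y_i+\zeta\operatorname{Im}y_i$. Consider the quadratic curve

$$\mathbf z(\zeta)=P_0+\sum_{i=1}^dy_i(\zeta)\mathbf e_i+(1+\zeta^2)\Big(s\mathbf e_0+\sum_{i=1}^d\kappa_i(\mathbf f_i-\mathbf f_0)\Big).$$

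Its coordinates sum to one, and $\mathbf z(\mathrm i)=P[y]$. For $|\zeta|\le2\ell$, write $\chi=1+|\zeta|^2\le5\ell^2$. Then

$$|y_i(\zeta)|\le|y_i|\sqrt\chi,\qquad s\chi\le\frac{\ell}{12K}\le\frac1{12}.$$

*Step 1: the real arc lies in $\mathcal C$.* Let $\zeta\in[-2\ell,2\ell]$. The coordinates $(0,\pm)$ are at least $\frac14-2s\chi>0$. The coordinates $(i,\pm)$ are at least $\frac1{4d}-|y_i|\sqrt\chi+\kappa_i\chi$. This is nonnegative when $\kappa_i=|y_i|$ because $\chi\ge1$, and when $\kappa_i=d|y_i|^2$ by the arithmetic–geometric mean inequality. So $\mathbf z(\zeta)\in\mathcal P(\Omega)$.

The vectors $\mathbf e_i,\mathbf f_i$ are mutually orthogonal with squared norm two. By (A.1), for every $a$,

$$\langle\mathbf u_a,\mathbf z(\zeta)\rangle\ge s\chi-\rho\sqrt{\chi/d}\ge\tfrac78s\chi,$$

$$\Gamma+\|\mathbf z(\zeta)-P_0\|_2^2\le\Gamma+2\rho^2\chi+6(s\chi)^2\le\tfrac78s\chi.$$

Hence $\mathbf z(\zeta)\in\mathcal C$.

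*Step 2: the case $D\ge m$.* Here $\ell=m$. The polynomial $G(\mathbf z(\zeta))$ has degree at most $2q$ and is bounded by $\sup_{\mathcal C}|G|$ on $[-2m,2m]$. Rescaling (T1) proves part 2, and hence part 1 in this case.

Now assume $D<m$, $q=m$ and $\|g\|_*\le1$. Then $|G|\le\min\{N,1/\tau\}=e^\ell$ on $\mathcal P(\Omega)$, and $|G(\mathbf z)|\le N\|\mathbf z\|_1^m$ on $\mathbb C^\Omega$.

*Step 3: the complex disc stays near the simplex.* For $x>0$ and $u\in\mathbb C$,

$$|x+u|\le x+\operatorname{Re}u+\min\{2|u|,\ |u|^2/(2x)\}.$$

Apply this to each coordinate of $P_0$ and its perturbation along the $\mathbf e_i$. The real parts cancel in pairs. The perturbation along the $\mathbf f_i$ has $\ell_1$ norm at most $4\kappa\chi$. Thus, for complex $|\zeta|\le2\ell$,

$$\|\mathbf z(\zeta)\|_1\le1+4(s\chi)^2+8\kappa\chi\le1+\ell^2/K^2.\tag{A.2}$$

*Step 4: growth of $G$ on the disc.* We use the square-root lifting familiar from the extremal function of a simplex [2]. Fix $|\zeta|\le2\ell$ and take a coordinatewise square root of $\mathbf z(\zeta)$. Its squared coordinates sum to one, so it equals $\mathbf p\cosh\theta+\mathrm i\,\mathbf p'\sinh\theta$ for real orthonormal $\mathbf p,\mathbf p'$ and some $\theta\ge0$. Then $\|\mathbf z(\zeta)\|_1=\cosh2\theta\ge1+2\theta^2$, and (A.2) gives $\theta\le\ell/K$.

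With the square taken coordinatewise, let

$$H(\varphi)=G\big((\mathbf p\cos\varphi+\mathbf p'\sin\varphi)^2\big).$$

We have $H(\mathrm i\theta)=G(\mathbf z(\zeta))$ and $|H|\le e^\ell$ on the real line. Everywhere, $|H(\varphi)|\le N\cosh^m(2\operatorname{Im}\varphi)$. By (T2), for every positive $\theta_1\ge\theta$,

$$\log|G(\mathbf z(\zeta))|\le\ell+\frac\theta{\theta_1}\big(\log N+m\log\cosh2\theta_1\big).$$

If $L=\log N$, take $\theta_1=L/K$. The bracket is at most $L+2m\theta_1^2=3L$, so the right side is at most $4\ell$. If $L=m$, then $K=m$, and letting $\theta_1\to\infty$ gives $\ell+2m\theta\le3\ell$.

Finally, apply (T3) to $G(\mathbf z(\zeta))$ with $R=2\ell$ and $A=4\ell$, using Step 1. This gives $\log|G(P[y])|\le8/\pi<3$. ∎

### A.3 Proof of Lemma 2

Under the first hypothesis put $A=e^3$ and $j_0=0$. Under the second put $A=e^D$ and $j_0=d/10$. In both cases $A\le e^{3(j_0+1)}$, and Lemma 1 gives $|G(P[y])|\le A\|g\|_*$ for $\|y\|_1\le\rho$.

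For a word $I=(i_1,\dots,i_j)\in[d]^j$, define

$$\partial_I(g)=\partial_{y_{i_1}}\cdots\partial_{y_{i_j}}G(P[y])\big|_{y=0},\qquad c_I=\frac{(\Gamma/\sqrt d)^j}{j!},\qquad\nu_a[I]=\mathbb E_{\nu_a}\prod_{l\le j}\sigma_{i_l}.$$

Taylor's formula gives

$$\mathbb E_{\nu_a}G(P_\sigma)=\sum_{0\le|I|\le q}c_I\,\nu_a[I]\,\partial_I(g).\tag{A.3}$$

The terms with $|I|\le j_0$ do not depend on $a$. We will cancel the others.

Cauchy's estimate for $G(P_0+\sum_lx_l\mathbf e_{i_l})$ on the polydisc $|x_l|\le\rho/j$ yields $|\partial_I(g)|\le A_I\|g\|_*$, where $A_I=A(j/\rho)^j$. There are $d^j$ words of length $j$, and $j^j/j!\le e^j$. Therefore

$$\sum_{|I|>j_0}c_IA_I\le A\sum_{j>j_0}\Big(\frac{e\Gamma\sqrt d}\rho\Big)^j=A\sum_{j>j_0}\Big(\frac{\varepsilon_0}{2e^3}\Big)^j\le\varepsilon_0.\tag{A.4}$$

The map $g\mapsto(G|_{\mathcal C},\ \tau G|_{\mathcal P(\Omega)},\ g/N)$ is an isometry into the continuous functions on a disjoint union of three compact sets. By the Hahn–Banach and Riesz theorems,

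$$\partial_I(g)=\int_{\mathcal C}G\,d\varsigma_I+\tau\int_{\mathcal P(\Omega)}G\,d\varsigma'_I+\frac{\langle r_I,g\rangle}N$$

for real signed measures $\varsigma_I,\varsigma_I'$ and a vector $r_I$ with $\|\varsigma_I\|+\|\varsigma'_I\|+\|r_I\|_1\le A_I$. These do not depend on $a$. Define

$$\Theta_a=\sum_\sigma\nu_a(\sigma)\delta_{P_\sigma}+\sum_{j_0<|I|\le q}c_I\Big\{|\varsigma_I|-\nu_a[I]\varsigma_I+\tau\big(|\varsigma'_I|-\nu_a[I]\varsigma'_I\big)\Big\}.$$

Since $|\nu_a[I]|\le1$, the second sum is a nonnegative measure. By (A.4), its mass is at most $2\varepsilon_0$, of which at most $2\varepsilon_0\tau$ lies outside $\mathcal C$. Normalizing $\Theta_a$ gives a meta-distribution $\Psi_a$ with properties 1 and 2.

By (A.3), the integral $\int G\,d\Theta_a$ depends on $a$ only through

$$\frac1N\sum_{j_0<|I|\le q}c_I\,\nu_a[I]\,\langle r_I,g\rangle.$$

Any two of the unnormalized observation laws are therefore within $2\varepsilon_0/N$ in $\ell_1$. Their masses are at least one, so normalization at most doubles this distance. Total variation is half the $\ell_1$ distance, which proves property 3.

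For $\mathcal C'$, apply the result to the laws of $-\sigma$ and exchange the signs in $\Omega$. ∎

When $D\ge m$, Lemma 1(2) lets us run this proof with the seminorm $\sup_{\mathcal C}|G|$. Then $r_I=0$ and the observation laws coincide, as claimed after Theorem 3.

### A.4 Proof of Theorem 3

*The shallow family.* Apply Lemma 2 with $q=m$, $\nu_a=\delta_a$ and the set $\mathcal C$.

*The deep family.* Let $E_a$ be the set of vertices at Hamming distance less than $d/10$ from $a$. A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points, by the entropy bound. The uniform measure of $E_a$ is thus at most $2^{-d/2}\le\varepsilon_0e^{-D}$. We choose new laws $\nu_a$ according to the term that attains $D$.

- **Case $D=\log(1/\tau)$.** Let $\nu_a$ be uniform, and draw deep clusters as $P_\sigma$ with $\sigma\sim\nu_a$. Then $\nu_a(E_a)\le\tau$.
- **Case $D=\log N$.** Do the same with $\nu_a$ uniform outside $E_a$. Any two of these laws are within total variation $2\varepsilon_0/N$.
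- **Case $D=\max\{m,n/m\}$.** Choose $\nu_a$ that avoids $E_a$ and makes any $d/10$ coordinates jointly uniform. Apply Lemma 2 with $q=n\le mD$ and the set $\mathcal C'$.

The last choice is supplied by the Varshamov construction [10]. Take a uniformly random binary $(d/2)\times d$ matrix. The probability that some nontrivial combination of its rows has weight at most $d/10$ is at most $2^{d/2+0.47d-d}<1$. Fix a matrix with no such combination. Its kernel has $2^{d/2}$ cosets, and on each of them any $d/10$ coordinates are jointly uniform. Identify bits with signs. Since $|E_{\mathbf 1}|<2^{d/2}$, some coset avoids $E_{\mathbf 1}$. Let $\nu_a$ be uniform on the coordinatewise product of that coset with $a$.

In all three cases, the average of $\nu_a$ over $a$ is uniform.

*Separation.* Up to mass $\tau$, the shallow family lies in $\mathcal C\cup\{P_a\}$, and the deep family lies in $\mathcal C'\cup\{P_\sigma:\sigma\notin E_a\}$. By (2.6), $\langle\mathbf u_a,P_a\rangle=\Gamma$, while $\langle\mathbf u_a,P_\sigma\rangle\le0.8\Gamma$ for $\sigma\notin E_a$. On $\mathcal C'$ we have $\langle\mathbf u_a,P\rangle\le-\Gamma-\|P-P_0\|_2^2$.

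If the deep family is inclusive, take

$$h_a(P)=\|P-P_0+\mathbf u_a\|_2^2-(1+1.7\Gamma)=\|P-P_0\|_2^2+2\langle\mathbf u_a,P\rangle-1.7\Gamma.$$

If the deep family is exclusive, take

$$h_a(P)=\|P-P_0-\mathbf u_a\|_2^2-(1-1.9\Gamma)=\|P-P_0\|_2^2-2\langle\mathbf u_a,P\rangle+1.9\Gamma.$$

Since $\Gamma\le1/40$, in both cases $h_a\le-0.05\Gamma$ on the inclusive set just described, and $h_a\ge0.3\Gamma$ on the exclusive one.

By Assumption 1, we can identify $\Omega$ with points of $\Xi$ whose Gram matrix under $k_1$ is within $\Gamma/180$ of the identity in operator norm. As $\|P-P_0\pm\mathbf u_a\|_2\le3$, replacing the Euclidean norm by the kernel norm changes $h_a$ by at most $0.05\Gamma$. The resulting center has norm below two, and the radius is below two. So the score belongs to $\mathcal G$, with $\beta_1=1$. Every instance is therefore $(\Gamma/4,\tau)$-separable.

*The risk.* Draw $a$ uniformly. Summing over the $2N$ independent clusters, the data law in instance $a$ is within total variation $4\varepsilon_0$ of that in instance $\mathbf 1$. The loss lies in $[0,2]$. Supplying the procedure with data from instance $\mathbf 1$ therefore changes its expected loss by at most $8\varepsilon_0$, and makes its output independent of $a$.

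Fix that output, and let $x$ be the fraction of the points $P_\sigma$ that it assigns to the shallow family. Averaged over $a$, its deep error is at least $x/(1+2\varepsilon_0)$, and its shallow error is at least $(1-x)/(1+2\varepsilon_0)$. Hence

$$\mathcal R(\Gamma/4)\ge1-2\varepsilon_0-8\varepsilon_0=1-\varepsilon.$$

The function $\mathcal R$ is nonincreasing, and $d/D$ is bounded in terms of $\varepsilon$. Substituting (2.5) gives (4.1). ∎

### A.5 Proof of Theorem 4

Suppose first that $\ell\ge\ell_0$, where $\ell_0=\ell_0(\varepsilon)$ is sufficiently large. In particular, $j_1\ge1$.

*The three polynomials.* Put $\psi(x)=\operatorname{Maj}(x,\dots,x)$. This is an odd increasing map of $[-1,1]$ into itself, with

$$\psi'(x)=r\binom{r-1}{(r-1)/2}2^{1-r}(1-x^2)^{(r-1)/2}.$$

The derivative is at least $\sqrt r/3$ on $[0,r^{-1/2}]$, so $\psi(x)\ge\frac13\min\{1,\sqrt r\,x\}$ on $[0,1]$.

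Since $j_2$ is odd, $|T_{j_2}(x)|=|\sin(j_2\arcsin x)|$. This is at most $\min\{1,j_2|x|\}$, and it is at least $2j_2x/\pi$ on $[0,1/j_2]$. Consequently $v$ is odd and increasing, $|v|\le1$ on $[-1,1]$, and $v(y)\ge\frac15\min\{1,j_2y\}$ on $[0,1]$.

Finally, $T_j(1+u)\ge j^2u$ for $u\ge0$, and $T_j(2)\le4^j$. Thus $F=p\circ\psi$ satisfies

$$\begin{aligned}&0\le F\le1+4^{j_1}\ \text{ on }[-1,1],\qquad F\le2\ \text{ on }[-1,0],\\&F(x)\ge\frac{j_1^2}{15}\min\{1,j_2\sqrt r\,x\}\ \text{ on }[0,1].\end{aligned}\tag{A.5}$$

*The population loss.* Given a cluster, its pairs are independent, and $\Phi$ is multilinear. The empirical objective therefore has mean

$$\mathcal L(h)=\mathbb E_{\Psi^+}F\Big(\frac h{2b}\Big)+\mathbb E_{\Psi^-}F\Big(\frac{t-h}{2b}\Big).$$

Since $\tau4^{j_1}\le\tau e^\ell\le1$, any score satisfying (2.2) has $\mathcal L\le8$.

*Uniform estimation.* A partial derivative of $\operatorname{Maj}$ is the probability that the other $r-1$ independent votes tie. On $[-\frac12,\frac12]^r$, Fourier inversion bounds it by

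$$\frac1{2\pi}\int_{-\pi}^\pi\big(1-\tfrac34\sin^2\varphi\big)^{(r-1)/2}d\varphi=O(r^{-1/2}).$$

So $\operatorname{Maj}$ is $O(1)$-Lipschitz there. By (T1) and Cauchy's estimate, $|p_i|\le(1+4^{j_1})e^q$. It follows from (3.1) that $\Phi$ is $e^{C_0q}$-Lipschitz for an absolute constant $C_0$.

Set $c_0=\min\{1/4,1/(8C_0)\}$, so that $C_0q\le L/4$. By (T4) with equal vectors, the expected uniform deviation in each family is at most

$$3e^{L/4}\sqrt{m/N}\le3,$$

because $e^L\le N$ and $m\le\sqrt N$. Hence $\mathbb E\mathcal L(\hat h)\le8+1+12=21$.

*The risk.* At a misclassified distribution, the argument of $F$ is at least $t/(4b)$. By (A.5) and Markov's inequality, the risk is at most

$$\frac{315}{\min\{j_1^2,\ j_1^2j_2\sqrt r\,t/(4b)\}}.$$

The product $j_1^2j_2\sqrt r$ is at least an absolute constant times $\ell^2(L/\ell)\sqrt{m/L}=\ell K$. The risk is thus at most $\varepsilon$ once $\ell_0$ and $C$ are large enough.

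It remains to treat $\ell<\ell_0$. Take $\tau_0=e^{-\ell_0}$. Then $L<\ell_0$, and $N\ge m^2$ bounds $m$ in terms of $\ell_0$. Increasing $C$ makes $C/(K\ell)>(B+1)^2$, in which case there is no separable pair. ∎

### A.6 Proof of Theorem 5

Let $w^\star\in\mathcal W$ correspond to a score satisfying (2.2). Then $\langle w^\star,\bar X\rangle$ is at most zero on the deep family and at least $t$ on the shallow family, in each case up to mass $\tau$.

*The size of the net.* Let $g_i$ be independent standard Gaussian variables, and let $\mathbf g$ be an independent standard Gaussian vector in $\mathbb R^M$. Consider the process

$$w\mapsto\langle w^{(2)},\mathbf g\rangle+N^{-1/2}\sum_ig_i\langle w^{(1)},X^{(1)}(\boldsymbol\xi_i)\rangle.$$

Its expected supremum over $\mathcal W$ is at most $b\sqrt{M+1}$, and its canonical metric is at least $\hat\varrho/\sqrt2$. By (T5), we can fix $C_1$ so that Step 2 selects at most $J$ vectors. If it selects fewer but at least one, repeat a vector.

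*A good event.* The map $(x_0,\dots,x_J)\mapsto x_0e^{x_1/\vartheta}/(1+\sum_{j\ge1}e^{x_j/\vartheta})$ is $(1+b/\vartheta)$-Lipschitz when $|x_0|\le b$. By (T4), the means in Step 1 have expected uniform deviation at most

$$6b(1+b/\vartheta)(J+1)/\sqrt N.$$

Likewise, with $\varrho=\mathbb E\hat\varrho$, the expected supremum of $|\hat\varrho-\varrho|$ over $\|w\|\le2b$ is at most $12b/\sqrt N$.

Both $J$ and $1/\vartheta$ are at most $\exp(C'/t^2)$, with $C'=C'(\varepsilon,M,B)$. By hypothesis, each of $n$, $\log N$ and $\log(1/\tau)$ is at least $C^2/t^2$. For large $C$ we therefore have $n\ge6$,

$$b\tau\le\vartheta/2,\qquad2b\,\mathbb E\|\hat X-\bar X\|\le4b/\sqrt n\le\alpha.\tag{A.6}$$

Also, by Markov's inequality, with probability at least $1-\varepsilon/4$ the two uniform deviations are at most $\vartheta$ and $\alpha$, respectively. Work on this event. Expectations below are over a fresh cluster and its observations.

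Given the cluster, $X'$ is independent of $\hat X$ and has mean $\bar X$. Hence

$$\mathbb E\{S_{\mathbf w}(\hat X)\langle w,X'\rangle\}=\mathbb E\{S_{\mathbf w}(\hat X)\langle w,\bar X\rangle\}.\tag{A.7}$$

For $w=w^\star$ this is at most $b\tau$, so $w^\star$ is retained. For every retained $w$ and every $\mathbf w$, it is at most $3\vartheta$.

*The shallow error.* By maximality, some $w_j$ has $\hat\varrho(w_j-w^\star)\le\alpha$. Jensen's inequality gives, under the shallow meta-distribution,

$$\mathbb E|\langle w_j-w^\star,\bar X\rangle|\le\varrho(w_j-w^\star)\le2\alpha.$$

The shallow mass of $\mathcal V$ is therefore at most $\tau+4\alpha/t$.

*The deep error.* Let $S_j$ denote $S_{\mathbf w}$ with $w_j$ moved to the first position. The entropy of a distribution on $J+1$ points is at most $\log(J+1)$, so

$$\max_j\langle w_j,x\rangle_+\le\vartheta\log\Big(1+\sum_je^{\langle w_j,x\rangle/\vartheta}\Big)\le\sum_jS_j(x)\langle w_j,x\rangle+\vartheta\log(J+1).$$

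Apply this at $x=\hat X$. Then replace $\hat X$ by $\bar X$ in the inner products on both sides, keeping the weights $S_j(\hat X)$. These weights sum to at most one, so (A.6) and (A.7) give

$$\mathbb E\max_j\langle w_j,\bar X\rangle_+\le3J\vartheta+\vartheta\log(J+1)+2b\,\mathbb E\|\hat X-\bar X\|\le5\alpha.$$

The deep mass of $\mathcal V^c$ is thus at most $10\alpha/t$.

Since $\tau\le\alpha/b\le\alpha/t$, the loss on the good event is at most $15\alpha/t<\varepsilon/2$. Off that event the loss is at most two, which contributes at most $\varepsilon/2$. ∎

### A.7 Proof of Corollary 6

Each alternative in part 1 implies $D\le m$, and hence $D=\ell$. The first term of (4.1) then matches Theorem 4.

For part 2, we have $K\le m$ and $D\le\min\{n,\log N,\log(1/\tau)\}$. The second term of (4.1) is therefore at least $m^{-2}$ times the rate in Theorem 5. ∎
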